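# FREQUENCY MODULATION OF STATIONARY GAUSSIAN FIELDS: WHAT ONE REALIZATION DETERMINES

Claude

*Autonomous unpublished manuscript*

A circular complex stationary Gaussian field on $\mathbb R^d$ is multiplied by an unknown factor $e^{i\theta(x)}$, and one realization is observed without noise on a ball. For any continuous covariance, we prove that two such models have mutually singular laws unless their phases differ by an affine function plus a function of one linear coordinate, fixed by the carrier. In dimension one, or for spectral densities of moderate variation, this extra ambiguity occurs on small balls exactly when the corresponding derivative of the log-spectrogram is square integrable. It occurs for one-dimensional power-law carriers, so the consistency theorem of Clerc and Mallat for frequency modulation fails in the circular case. In contrast, for $d\ge2$, a single measurable map recovers every smooth phase up to an affine function, for all isotropic carriers whose covariance is not $\mathbf C^\infty$, with no knowledge of their spectrum.

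*AMS subject classifications.* Primary 62M40, 60G30; secondary 60G15, 62M15.

*Key words and phrases.* Frequency modulation, inverse problem, spectrogram, equivalence of Gaussian measures, fixed-domain asymptotics.

**1. Introduction.** A frequency-modulated field $X(x)=e^{i\theta(x)}Y(x)$ encodes a message $\nabla\theta$ on a stationary carrier $Y$. For $x\in\mathbb R$, this describes noise with a varying Doppler shift. For $x\in\mathbb R^2$, it describes a speckle field behind a thin phase screen. Clerc and Mallat [5] asked how to recover $\theta$ from one finely resolved realization when the spectrum of $Y$ is unknown. An affine phase can be absorbed in the carrier, so the target is the Hessian $\nabla^2\theta$. In dimension one, they identified it from the covariance of $X$ and stated a consistency theorem for Gaussian carriers with power-law covariances. Omer and Torrésani [15] later developed approximate likelihood algorithms for circular Gaussian carriers in discrete time.

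A realization on a bounded set can contain much less information than the covariance. If $Y$ is a complex Ornstein–Uhlenbeck process, a smooth modulation only adds $i\theta'X$ to the drift. By Girsanov's theorem, it cannot be detected with certainty. This paper studies which carriers lose information in this way, and how much can be lost. For circular Gaussian carriers observed without noise, we obtain the following answers.

- Whatever the spectrum and the dimension, modulations can be hidden along at most one direction (Theorem 2.1).
- In dimension one, or for moderate spectral densities, a direction hides modulations on small balls if and only if the log-spectrogram has finite Dirichlet energy in that direction (Theorem 3.1). When no direction does, Gevrey phases are recovered from one realization and the known spectrum. For general spectra in dimension one, this last result requires the carrier to be rough at both ends of the spectrum (Theorem 4.1).
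- For $d\ge2$, any known carrier whose covariance is not $\mathbf C^\infty$ determines smooth phases up to an affine function and a function of one coordinate (Theorem 4.1). If the carrier is also isotropic, only the affine ambiguity remains, and *the spectrum need not be known* (Theorem 4.2).

Classical equivalence criteria on bounded sets [8, 10, 17] compare two stationary laws under growth conditions on a spectral density. Consistency results for warped isotropic fields assume a power-law covariance near the origin [2]; see also [3]. De Suzzoni and Latocca [6] prove rigidity under divergence-free transport flows for the covariance $(1-\Delta)^{-\alpha}$. A different critical dimension appears in the separation of scale and variance [1]. To treat arbitrary spectral measures, we use an algebraic fact: the undetectable multipliers lie in a translation-invariant Banach algebra with a nonanalytic functional calculus.

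Section 2 describes the possible ambiguities, Section 3 reads them from the spectrogram, and Section 4 recovers the phase. Proofs are collected in three appendices.

**2. Inverse problem.** A *carrier* is a zero-mean complex Gaussian field $Y$ on $\mathbb R^d$ that is circular, meaning that $\mathbb E\{Y(x)Y(y)\}=0$, and stationary, with

$$\mathbb E\{Y(x)\overline{Y(y)}\}=c(x-y),\qquad c(t)=\int e^{i\xi\cdot t}\,d\mu(\xi). \tag{1}$$

Here $\mu$ is any nonzero finite positive measure. Circularity is the usual model for a complex envelope. It excludes real carriers, for which $X^2$ displays the phase directly. Observations are elements of $\mathbf L^2(\Omega)$, where $\Omega$ is an open ball. We write $X\equiv X'$ on $\Omega$ when the two laws are equivalent there.

We set $e_\xi(x)=e^{i\xi\cdot x}$ and $\hat\varphi(\xi)=\int\varphi\,e_{-\xi}$. Let $\mathbf G$ be the Gevrey class of functions satisfying $|\partial^\alpha g|\le C^{|\alpha|+1}(\alpha!)^{5/4}$ locally [16]. It is an algebra, stable under composition with analytic functions. It contains all analytic functions, as well as cutoff functions. If $g\in\mathbf G$ has compact support, then for some $\delta>0$

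$$|\hat g(\xi)|\le C\exp(-\delta|\xi|^{4/5}). \tag{2}$$

2.1. *Class of solutions.* The ambiguities of the inverse problem are governed by the set of frequency shifts that cannot be detected locally:

$$V=\{a\in\mathbb R^d:\ e_aY\equiv Y\text{ on some ball}\}. \tag{3}$$

THEOREM 2.1 (Hidden direction). *Let $Y$ be any carrier.*

(i) *$V$ is a linear subspace of dimension at most one.*

(ii) *Let $\tilde Y$ be any other carrier and let $\theta,\tilde\theta$ be real and continuous on $\Omega$. Suppose that the laws of $e^{i\theta}Y$ and $e^{i\tilde\theta}\tilde Y$ on $\Omega$ are not mutually singular. If $V=\{0\}$, then $\theta-\tilde\theta$ is affine. If $V=\mathbb Ra$, it is the sum of an affine function and a function of $a\cdot x$.*

(iii) *If $V=\mathbb Ra$, there exists $\rho>0$ such that $e^{ig(a\cdot x)}Y\equiv Y$ on every ball of radius $\rho$, for every real $g\in\mathbf G(\mathbb R)$.*

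The proof is in Appendix A. In dimension one, the theorem gives an alternative: either all nonaffine modulations are detectable, or no Gevrey modulation is detectable on short intervals. If $d\ge2$ and $\mu$ is isotropic, then $V$ is rotation invariant, and hence $V=\{0\}$.

**3. Spectrogram criterion.** A *window* is a nonzero, nonnegative, compactly supported $\psi\in\mathbf G$. The spectrogram of the carrier does not depend on the position of the window:

$$S(\xi)=S_\psi(\xi)=\mathbb E\{|\langle Y,\psi e_\xi\rangle|^2\}=\int|\hat\psi(\lambda-\xi)|^2\,d\mu(\lambda). \tag{4}$$

A modulation transports it along the frequency variable [5]. We now determine when this transport is visible in one realization.

3.1. *Energy of the log-spectrogram.* A positive function $f$ is called *moderate* if $f(\xi+\zeta)\le Ce^{C|\zeta|^{3/4}}f(\xi)$ for all $\xi,\zeta$. If $\mu$ has a moderate density $f$, then (2) gives $S\asymp f$.

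THEOREM 3.1 (Finite energy). *Suppose that $d=1$ and $\mu$ is arbitrary, or that $d$ is arbitrary and $\mu$ has a moderate density. For $a\ne0$, the following are equivalent.*

(i) $a\in V$.

(ii) *For every window with small enough support, $S_\psi>0$ and*

$$\int|a\cdot\nabla\log S_\psi(\xi)|^2\,d\xi<\infty. \tag{5}$$

(iii) *For some window, $S_\psi>0$ outside a ball, and the integral* (5) *over the exterior of this ball is finite.*

The proof is in Appendix B. An integral of this form is familiar as the Fisher information per unit time for the center frequency of a long record [13]. If $\mu$ has a moderate $\mathbf C^1$ density $f$ with $a\cdot\nabla\log f\in\mathbf L^2$, then (5) follows by differentiating the convolution (4).

3.2. *Examples.* The details omitted here are also in Appendix B.

EXAMPLE 1. Consider the power-law carriers, for which, near the origin,

$$c(0)-c(t)=|t|^h\eta(t),\qquad 0<h<2,\quad\eta\in\mathbf C^\infty,\quad\eta(0)>0. \tag{6}$$

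For small windows, $|\nabla\log S|=O(|\xi|^{-1})$, so $V=\mathbb R$ when $d=1$. The phases $0$ and $x^2$ then give equivalent laws on a short interval around any point $u$. No statistic computed from this interval can converge in probability to $\theta''(u)$ under both laws. The estimator of [5, Theorem 4.2] uses a shrinking neighborhood of $u$, and its hypotheses include (6) without excluding circular carriers. That theorem is therefore incorrect in the circular case.

EXAMPLE 2. Let $d=1$ and $\mu=\sum_{j\ge0}2^{-jh}(\delta_{2^j}+\delta_{-2^j})$, with $0<h<2$. Then $c(0)-c(t)\asymp|t|^h$ near $0$, as in Example 1, but $V=\{0\}$. For the density $\exp(-(1+\xi^2)^{\alpha/2})$ with $\alpha>0$, one has $V=\mathbb R$ if and only if $\alpha<1/2$.

EXAMPLE 3. Let $d\ge2$, write $\xi=(\xi_1,\xi')$, and take the density $f(\xi)=(\xi_1^2+(1+|\xi'|^2)^d)^{-1}$. Then

$$\int|\partial_1\log f|^2\,d\xi=2\pi\int(1+|\xi'|^2)^{-d/2}\,d\xi'<\infty,$$

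so $V$ is the first coordinate axis. Theorem 2.1(i) is thus sharp in every dimension.

**4. Estimation of the modulation.** Pairwise singularity of an uncountable family of laws does not by itself provide an estimator. Let $\Pi$ be an orthogonal projector of $\mathbb R^d$. Given a family of carriers and a class of real phases, we say that $\Pi\nabla^2\theta$ is *recoverable* on $\Omega$ if there is a Borel map $\Phi:\mathbf L^2(\Omega)\to\mathbf C^0(\Omega;\mathbb R^{d\times d})$ such that, for each carrier $Y$ of the family, with probability 1,

$$\Phi(e^{i\theta}Y)=\Pi\nabla^2\theta\qquad\text{for all }\theta\text{ in the class}.$$

A carrier is *rough* if $\int|\xi|^Md\mu=\infty$ for some $M>0$, that is, if $c\notin\mathbf C^\infty$. When $d=1$, it is *rough on both sides* if, for some $M$, this integral diverges on each half-line. The three theorems below are proved in Appendix C.

4.1. *Known spectrum.* We first take a family consisting of a single carrier.

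THEOREM 4.1 (Recovery, known spectrum).

(i) *Suppose that $d=1$ and $Y$ is rough on both sides, or that $d$ is arbitrary and $\mu$ has a moderate density. Then $\nabla^2\theta$ is recoverable on every ball, for phases in $\mathbf G$, if and only if $V=\{0\}$.*

(ii) *Suppose that $d\ge2$ and $Y$ is rough. There is a unit vector $a$, depending only on $\mu$, such that $(I-aa^t)\nabla^2\theta$ is recoverable on every ball, for phases in $\mathbf C^\infty$.*

Together with Theorem 3.1, part (i) makes the divergence of (5) for all $a\neq0$ an exact criterion for demodulation.

4.2. *Unknown isotropic spectrum.* The next result needs no spectral density and no scaling law.

THEOREM 4.2 (Blind recovery). *Let $d\ge2$. For the family of all rough isotropic carriers, $\nabla^2\theta$ is recoverable on every ball, for phases in $\mathbf C^\infty$.*

By Example 1, this is false for $d=1$. Theorems 4.1 and 4.2 are existence results and give no rates. We leave open whether Theorem 4.1(ii) extends to arbitrary unknown anisotropic spectra.

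4.3. *Power-law carriers.* Under (6), with $h$ and $\eta$ unknown, there is an explicit estimator. It averages the classical spectral centroid (see [15]) over octaves. Let $P(\xi)=|\langle X,\psi e_\xi\rangle|^2$ and $O_j=\{2^j\le|\xi|<2^{j+1}\}$, and define

$$D_j=\int_{O_j}P\,d\xi,\quad N_j=\int_{O_j}\xi P\,d\xi,\quad\hat h_J=\log_2\frac{D_{J-1}}{D_J},\quad\hat v_J=\frac{d}{d+\hat h_J}\,\frac1J\sum_{j=1}^J\frac{N_j}{D_j}. \tag{7}$$

THEOREM 4.3 (Consistency). *Let $d\ge2$, let $Y$ satisfy* (6) *and let $\theta\in\mathbf C^\infty(\Omega)$. For any window with small enough support in $\Omega$ and $\int\psi^2=1$,*

$$\hat v_J=\int\psi^2\,\nabla\theta\,dx+\xi_0+O_P(J^{-1/2}),$$

*where $\xi_0=\nabla\eta(0)/(i\eta(0))\in\mathbb R^d$ depends only on the carrier.*

Translating the window thus estimates a smoothed version of $\nabla\theta$, up to the unavoidable constant.

## APPENDIX A

**Proofs of Section 2.** For functions or finite measures with compact support, set

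$$(\varphi,\chi)_\mu=\int\hat\varphi\,\overline{\hat\chi}\,d\mu.$$

This is the covariance form of $Y$. For a ball $U$, let $\mathcal H(U)$ be the Hilbert space that it defines from finite combinations of point masses in $U$. Since $c$ is continuous, $\mathbf L^2(U)$ generates the same space. The Hilbert–Schmidt norm is denoted by $\|\cdot\|_{HS}$.

We use the Feldman–Hájek theorem [4, 10]. Two centered circular Gaussian laws are either equivalent or mutually singular. They are equivalent if and only if their covariance seminorms are equivalent and the difference of their covariance forms is represented by a Hilbert–Schmidt operator on the associated Hilbert space.

Several estimates hold in two settings:

- the *Gevrey setting*, where $\mathbf C=\mathbf G$ and $w(\xi)=\exp(q|\xi|^{3/4})$ with $q>0$;
- the *smooth setting*, where $\mathbf C=\mathbf C^\infty$ and $w(\xi)=(1+|\xi|)^q$ with $q>d$.

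In both, $w$ is submultiplicative and $w^{-1}$ is integrable. Compactly supported functions in $\mathbf C$ have Fourier transforms that are $O(w^{-N})$ for all $N$. The *envelope* $E=\mu\star w^{-1}$ satisfies, for each window,

$$E(\xi+\zeta)\le w(\zeta)E(\xi),\qquad S+|\nabla S|\le CE,\qquad E\le C\,S\star w^{-1}. \tag{8}$$

The last bound follows from $|\hat\psi|^2\star w^{-1}\ge C^{-1}w^{-1}$. In particular, if $S$ is moderate, then $E\asymp S$ in the Gevrey setting for large $q$.

Let $\chi\in\mathbf C$ have compact support. The bound $|\hat\chi|\le Cw^{-1}$, the inequality $w(\xi-\zeta)\le w(\lambda-\xi)w(\lambda-\zeta)$ and the Cauchy–Schwarz inequality give

$$|(\chi e_\xi,\chi e_\zeta)_\mu|^2\le CE(\xi)E(\zeta)\,w(\xi-\zeta)^{-1}. \tag{9}$$

For a compactly supported scalar or vector measure $b$ in the frequency domain, we therefore define

$$[b]^2=\iint\frac{E(\xi)E(\zeta)}{w(\xi-\zeta)}\,d|b|(\xi)\,d|b|(\zeta). \tag{10}$$

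If $b$ has a density, Young's inequality gives $[b]\le C\|bE\|_2$.

Let $M_m$ be multiplication by $m$. We denote by $\mathcal A(U)$ the set of continuous functions $m$ on $\overline U$ such that $M_m$ and $M_{\bar m}$ are bounded on $\mathcal H(U)$, and

$$\Delta(m)=M_m-M_{\bar m}^*$$

is Hilbert–Schmidt. We set $\|m\|_{\mathcal A}=\max(\|M_m\|,\|M_{\bar m}\|)+\|\Delta(m)\|_{HS}$.

LEMMA A.1. (a) *$\mathcal A(U)$ is a unital Banach algebra, stable under conjugation.*

(b) *If $m\in\mathcal A(U)$ and $\nu$ is a finite complex measure carried by $\{v:U'-v\subset U\}$, then $m\star\nu\in\mathcal A(U')$.*

(c) *If $m$ is continuous on $\overline U$ and $|m|=1$, then $mY\equiv Y$ on $U$ if and only if $m\in\mathcal A(U)$.*

PROOF. We have $\Delta(mn)=\Delta(m)M_n+M_{\bar m}^*\Delta(n)$ and $\Delta(\bar m)=-\Delta(m)^*$. Also $\sup|m|\le\|M_m\|$, because $M_m\delta_x=m(x)\delta_x$ and $\|\delta_x\|_\mu^2=c(0)>0$. This gives completeness, and (a) follows.

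Translation preserves the norm, by stationarity. Restriction to a smaller ball compresses the operators to an invariant subspace, so it does not increase the norm. Minkowski's inequality then gives (b).

The covariance form of $mY$ is $(\bar m\varphi,\bar m\chi)_\mu$. Hence equivalence means that $M_{\bar m}$ and its inverse $M_m$ are bounded, and that $M_{\bar m}^*M_{\bar m}-I$ is Hilbert–Schmidt. This operator equals $-\Delta(m)M_{\bar m}$, which proves (c). □

The next lemma adapts a classical resolvent argument based on Carleman's determinant.

LEMMA A.2. *If $r\in\mathcal A(U)$ is real, then*

$$\|e^{itr}\|_{\mathcal A}\le C\exp(C|t|^{3/4}),\qquad t\in\mathbb R, \tag{11}$$

*and $g\circ r\in\mathcal A(U)$ for every $g\in\mathbf G(\mathbb R)$.*

PROOF. Write $M=M_r=A+iB$, with $A,B$ self-adjoint and $B$ Hilbert–Schmidt. For nonreal $z$,

$$M-z=(I+T_z)(A-z),\qquad T_z=iB(A-z)^{-1}.$$

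Thus $M-z$ is Fredholm of index zero. Its range contains every $\delta_x$, since $r(x)\ne z$. It is therefore invertible, and $D(z)=\det_2(I+T_z)$ is holomorphic with no zeros off the real axis. Carleman's inequalities [7, Section XI.6] state that

$$|D(z)|\le e^{\|T_z\|_{HS}^2/2},\qquad|D(z)|\,\|(I+T_z)^{-1}\|\le e^{(1+\|T_z\|_{HS}^2)/2}.$$

Let $0<y\le1$. The function $2\|B\|_{HS}^2y^{-2}-\log|D|$ is harmonic and nonnegative on $\operatorname{Im}z>y/2$. Its value at $2i$ is $O(y^{-2})$. By Harnack's inequality in this half-plane, it is $O(y^{-3})$ when $\operatorname{Im}z=y$ and $|\operatorname{Re}z|\le\|M\|+1$. On this segment we obtain

$$\|(M-z)^{-1}\|\le\exp(Cy^{-3}).$$

The same bound holds on the conjugate segment. For $|t|\ge1$, apply Cauchy's formula on the rectangle with these two horizontal sides and $y=|t|^{-1/4}$. This gives $\|e^{itM}\|\le C\exp(C|t|^{3/4})$. Since

$$\Delta(e^{itr})=e^{itM}-e^{itM^*}=i\int_0^te^{isM}\Delta(r)\,e^{i(t-s)M^*}ds,$$

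we get (11). Finally, $g$ may be assumed to have compact support. By (2) and (11), the integral $g\circ r=(2\pi)^{-1}\int\hat g(t)e^{itr}dt$ converges in $\mathcal A(U)$. □

LEMMA A.3. *$V$ is a subspace. Every element of every $\mathcal A(U)$ is constant along $V^\perp$. If $U$ is small enough, then $x\mapsto a\cdot x$ belongs to $\mathcal A(U)$ for all $a\in V$.*

PROOF. Let $W$ be the span of all gradients, at all points, of real smooth elements of all the algebras $\mathcal A(U)$. Mollifying with Lemma A.1(b) shows that every element of $\mathcal A(U)$ is constant along $W^\perp$. If $a\in V$, then $\sin(a\cdot x)$ belongs to some $\mathcal A(U)$, so $V\subset W$.

Suppose that $l=\dim W>0$. After translations, we find real smooth $r_1,\dots,r_l\in\mathcal A(B_\rho)$ that vanish at $0$ and whose gradients at $0$ form a basis of $W$. Here $B_\rho$ is the ball of radius $\rho$ centered at $0$. These functions depend only on the projection $x_W$ of $x$ on $W$. For small $\rho$, the map $(r_1,\dots,r_l)$ is injective on $W\cap\overline B_\rho$.

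Take a sufficiently narrow bump $g\in\mathbf G$, with $g\ge0$ and $g(0)>0$. By Lemma A.2, $\chi=\prod_jg\circ r_j$ belongs to $\mathcal A(B_\rho)$. It equals $\chi_0(x_W)$, where $\chi_0\ge0$ is nonzero and supported in $W\cap B_{\rho/4}$. For $a\in W$ and $x\in B_{\rho/4}$,

$$\int_{W\cap B_{\rho/2}}(a\cdot v)\,\chi(x-v)\,dv=(a\cdot x)\int_W\chi_0(u)\,du-\int_W(a\cdot u)\chi_0(u)\,du.$$

By Lemma A.1(b), $a\cdot x\in\mathcal A(B_{\rho/4})$, and the same holds on translates of this ball. Then $e_a\in\mathcal A(B_{\rho/4})$, so $a\in V$. Hence $V=W$. □

LEMMA A.4. *If $a\in V$, then $a\cdot\nabla S/E\in\mathbf L^2$ for all windows with small enough support. If $V=\mathbb R^d$, then for such windows $S$ is moderate and $\nabla\log S\in\mathbf L^2$.*

PROOF. Let $a\cdot x\in\mathcal A(U)$, let $\Delta=\Delta(a\cdot x)$, and let $\psi$ be supported in $U$. Differentiating $S(\xi)=\|\psi e_\xi\|_\mu^2$ gives

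$$a\cdot\nabla S(\xi)=i(\Delta\,\psi e_\xi,\psi e_\xi)_\mu.$$

For bounded $b$ with compact support, put $R=\int b(\xi)\,(\cdot,\psi e_\xi)_\mu\,\psi e_\xi\,d\xi$. By (9), $\|R\|_{HS}\le C[b]$. Therefore

$$\Big|\int b\;a\cdot\nabla S\,d\xi\Big|=|\operatorname{tr}(\Delta R)|\le C\|\Delta\|_{HS}\|bE\|_2,$$

and the first claim follows by duality.

If $V=\mathbb R^d$, applying (11) to each coordinate gives $S(\xi+\zeta)\le Ce^{C|\zeta|^{3/4}}S(\xi)$. Since $\int S>0$, the function $S$ is positive and moderate. We can then choose $w$ so that $E\asymp S$. □

The last lemma is the planar capacity estimate that also underlies the Mermin–Wagner theorem [14].

LEMMA A.5. *On a closed half-plane, no positive integrable $\mathbf C^1$ function $S$ has $\nabla\log S\in\mathbf L^2$.*

PROOF. Let $\ell(r)$ be the mean of $\log S$ on the half-circle of radius $r$ around a fixed boundary point. Finite energy gives $\int\ell'(r)^2r\,dr<\infty$. Hence $\ell(r)\ge\ell(1)-C\sqrt{\log r}$ for $r\ge1$. By Jensen's inequality, $\int S\ge\pi\int_1^\infty e^{\ell(r)}r\,dr=\infty$. □

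PROOF OF THEOREM 2.1. (i) Suppose that $V$ contains a plane. The restriction of $Y$ to this plane is a carrier on $\mathbb R^2$. Point masses in the plane span a subspace that is invariant under multiplications. Both coordinate functions therefore belong to the algebra of the restricted carrier on a small disc. By Lemma A.4, this carrier has a positive spectrogram with $\nabla\log S\in\mathbf L^2(\mathbb R^2)$. Since $S$ is integrable, this contradicts Lemma A.5.

(ii) Put $\vartheta=\theta-\tilde\theta$. By the Feldman–Hájek theorem, $e^{i\vartheta}Y\equiv\tilde Y$ on $\Omega$. Let $\overline U\subset\Omega$ and let $v$ be small. Stationarity of both carriers gives, on $U$,

$$e^{i\vartheta(\cdot+v)}Y\equiv\tilde Y\equiv e^{i\vartheta}Y.$$

Thus $e^{i(\vartheta(\cdot+v)-\vartheta)}\in\mathcal A(U)$. By Lemma A.3 and continuity, $\vartheta(\cdot+v)-\vartheta$ is constant along $V^\perp$. For each $z\in V^\perp$, the distribution $z\cdot\nabla\vartheta$ is then locally invariant under translations, and so is constant. After subtracting a linear function, $\vartheta$ is constant along $V^\perp$.

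(iii) Combine Lemma A.3, Lemma A.2 applied to $e^{ig}$, and Lemma A.1(c). □

## APPENDIX B

**Proofs of Section 3.** For $g\in\mathbf L^1$, write $(\varphi,\chi)_g=\int\hat\varphi\,\overline{\hat\chi}\,g\,d\xi$. This form has kernel $\check g(x-y)$, where $\check g(t)=\int g(\xi)e^{i\xi\cdot t}d\xi$. For $f>0$, let $\mathcal H_f(U)$ be the Hilbert space associated with the density $f$. We first prove a version of a classical criterion [10, 17].

LEMMA B.1. *Let $f$ be moderate and integrable, and let $g/f\in\mathbf L^2$. For any ball $U$, the form $(\cdot,\cdot)_g$ is Hilbert–Schmidt on $\mathcal H_f(U)$. Moreover, multiplication by any $m\in\mathbf G(\mathbb R^d)$ is bounded on $\mathcal H_f(U)$.*

PROOF. The function $f$ is bounded, so $g\in\mathbf L^1$. We may assume that $m$ has compact support. Under the isometry $\varphi\mapsto\sqrt f\hat\varphi$, multiplication by $m$ becomes the operator $L_m$ with kernel

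$$(2\pi)^{-d}\,\hat m(\xi-\zeta)\sqrt{f(\xi)/f(\zeta)}.$$

By (2), this kernel is dominated by a function of $\xi-\zeta$ in $\mathbf L^1\cap\mathbf L^2$. Hence $L_m$ is bounded and $(g/f)L_m$ is Hilbert–Schmidt. If $m=1$ on $U$, a compression of the latter operator represents $(\cdot,\cdot)_g$. □

PROOF OF THEOREM 3.1. Assume (i). For small windows, $S$ is moderate, by Lemma A.4 when $d=1$ and by hypothesis otherwise. Choosing $w$ with $E\asymp S$, we obtain (ii) from Lemma A.4. Clearly (ii) implies (iii).

Assume (iii). By (4), $\check S=c\gamma$, where $\gamma\in\mathbf G$ is a multiple of the autocorrelation of $\psi$. Normalize $\psi$ so that $\gamma(0)=1$. Choose $\kappa$ such that $\check\kappa\in\mathbf G$ has compact support and equals $1/\gamma$ near $0$. Then $\int\kappa=1$ and, near $0$,

$$c(t)=(\kappa\star S)^\vee(t),\qquad(a\cdot t)\,c(t)=i\,(\kappa\star a\cdot\nabla S)^\vee(t). \tag{12}$$

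By (2), convolution by $\kappa$ preserves the space $\{g:g/f\in\mathbf L^2\}$ whenever $f$ is moderate.

It suffices to find a moderate integrable $f$ such that $a\cdot\nabla S/f\in\mathbf L^2$ and $\|\cdot\|_\mu\asymp\|\cdot\|_f$ on a small ball $U$. Indeed, Lemma B.1 then shows that multiplication by $a\cdot x$ is bounded. The form of $\Delta(a\cdot x)$ has kernel $-a\cdot(x-y)\,c(x-y)$, which is Hilbert–Schmidt by (12) and Lemma B.1. Thus $a\cdot x\in\mathcal A(U)$ and $a\in V$.

If $\mu$ has a moderate density, this density is a suitable $f$. Now let $d=1$. Take a positive $\mathbf C^1$ function $f$ that equals $S$ outside a compact set. Then $(\log f)'\in\mathbf L^2$ and $S'/f\in\mathbf L^2$. The difference $\log f(\cdot-\zeta)-\log f$ is bounded by $C|\zeta|^{1/2}$ pointwise and by $C|\zeta|$ in $\mathbf L^2$. So $f$ is moderate, and

$$\|f(\cdot-\zeta)/f-1\|_2\le C|\zeta|\,e^{C|\zeta|^{1/2}}.$$

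Integrating against $|\kappa|$ gives $(\kappa\star f-f)/f\in\mathbf L^2$. Since $S-f$ is bounded with compact support, $(\kappa\star S-f)/f\in\mathbf L^2$ as well. By (12) and Lemma B.1, on a short interval $U_1$,

$$(\varphi,\chi)_\mu=((I+T)\varphi,\chi)_f,$$

where $T$ is Hilbert–Schmidt on $\mathcal H_f(U_1)$ and $I+T\ge0$. In particular, $\|\cdot\|_\mu\le C\|\cdot\|_f$ there.

Let $U$ be the middle half of $U_1$. If the reverse inequality failed on $U$, compactness of $T$ would give a nonzero $\varphi\in\mathcal H_f(U)$ with $\|\varphi\|_\mu=0$. Both forms are translation invariant, so all small translates of $\varphi$ would lie in $\ker(I+T)$. Their Fourier transforms $e^{-i\xi v}\hat\varphi(\xi)$ are linearly independent in $\mathbf L^2(f\,d\xi)$. This is impossible, since the kernel has finite dimension. □

PROOF FOR EXAMPLE 1. Away from the origin, the Fourier transform of $|t|^h$ is $-A|\xi|^{-d-h}$, with $A>0$. For smooth $g$ with compact support, convolution with $\hat g$ and Taylor's formula give

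$$-\int|t|^hg(t)e^{-i\xi\cdot t}dt=A\big(g(0)+i\nabla g(0)\cdot\nabla\big)|\xi|^{-d-h}+O(|\xi|^{-d-h-2}). \tag{13}$$

Let $\psi$ be a small window with $\int\psi^2=1$, and let $\theta$ be smooth. The mean of $P(\xi)=|\langle e^{i\theta}Y,\psi e_\xi\rangle|^2$ is the Fourier transform of $c\gamma_\theta$, where

$$\gamma_\theta(t)=\int\psi(x+t)\psi(x)e^{i(\theta(x+t)-\theta(x))}dx.$$

We have $\gamma_\theta(0)=1$ and $\nabla\gamma_\theta(0)=i\int\psi^2\nabla\theta$. Since $\eta(-t)=\overline{\eta(t)}$, the vector $\xi_0=\nabla\eta(0)/(i\eta(0))$ is real. Put $v=\int\psi^2\nabla\theta+\xi_0$. Applying (13) to $g=\eta\gamma_\theta$ yields

$$\mathbb E\{P(\xi)\}=A\eta(0)|\xi|^{-d-h}\Big(1+(d+h)\frac{v\cdot\xi}{|\xi|^2}+O(|\xi|^{-2})\Big). \tag{14}$$

For $\theta=0$, this gives $S\asymp|\xi|^{-d-h}$ at infinity. Applying (13) to $g=t_j\eta\gamma_0$ gives $\nabla S=O(|\xi|^{-d-h-1})$. □

PROOF FOR EXAMPLE 2. If $V=\mathbb R$, then (5) implies that $S(\xi+\zeta)/S(\xi)\to1$ for fixed $\zeta$, and that $\log S(\xi)=o(|\xi|^{1/2})$. The first property fails for the lacunary measure, because $2^{jh}S(2^j+\zeta)\to|\hat\psi(\zeta)|^2$. The second fails for $\alpha\ge1/2$, because then $S\le C\exp(-\delta|\xi|^{1/2})$ for some $\delta>0$. For $\alpha<1/2$, the density is moderate and its logarithmic derivative is in $\mathbf L^2$. □

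## APPENDIX C

**Proofs of Section 4.** We center $\Omega$ at $0$. For Theorems 4.1 and 4.2, we construct an analytic set $\mathcal B\subset\mathbf L^2(\Omega)$ that has probability 1 for each carrier considered and satisfies

$$y\in\mathcal B,\quad e^{i\vartheta}y\in\mathcal B,\quad\vartheta\in\mathbf C(\Omega)\text{ real}\quad\Longrightarrow\quad\Pi\nabla^2\vartheta=0. \tag{15}$$

This is enough. The pairs $(e^{i\theta}y,\Pi\nabla^2\theta)$ with $y\in\mathcal B$ and $\theta\in\mathbf C(\Omega)$ form an analytic set, which by (15) is the graph of a function. By Lusin's separation theorem, this function is Borel on its domain. It then extends to a Borel function on $\mathbf L^2(\Omega)$ [12, Theorems 14.7 and 12.2].

A *test function* is an $F\in\mathbf C$ with compact support in $\Omega\times\Omega$. For $b$ as in (10), let $k_b(t)=\int e^{-i\xi\cdot t}db(\xi)$, and define

$$\Lambda_b(F)=\iint F(x,x')\,k_b(x-x')\,c(x-x')\,dx\,dx',$$

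$$Z_b(y;F)=\iint F(x,x')\,k_b(x-x')\,y(x)\overline{y(x')}\,dx\,dx'-\Lambda_b(F).$$

The functional $\Lambda_b$ is invariant under a common translation of $x$ and $x'$. Writing $\psi\otimes\psi$ for $\psi(x)\psi(x')$, we have

$$\Lambda_b(\psi\otimes\psi)=\int S\,db,\qquad\Lambda_b\big(-i\,a\cdot(x-x')\,\psi\otimes\psi\big)=\int a\cdot\nabla S\,db. \tag{16}$$

Fix a real cutoff $\chi\in\mathbf C$ equal to 1 on $\Omega$ and supported in a cube. Expanding $F$ in a Fourier series on the square of this cube gives $F=\sum F_{\alpha\beta}\,\chi e_\alpha\otimes\chi e_\beta$. The norm $\|F\|_w=\sum|F_{\alpha\beta}|w(\alpha)w(\beta)$ is finite.

LEMMA C.1. *For any sequence $(b_n)_{n\ge2}$, with probability 1 there exists $K<\infty$ such that*

$$|Z_{b_n}(Y;F)|\le K(\log n)\,[b_n]\,\|F\|_w\qquad\text{for all }n\text{ and all test functions }F. \tag{17}$$

PROOF. The term with index $(\alpha,\beta)$ is the centered version of

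$$\int\langle Y,\chi e_{\xi-\alpha}\rangle\,\overline{\langle Y,\chi e_{\xi+\beta}\rangle}\,db_n(\xi).$$

By Wick's formula, (8) and (9), its variance is at most $Cw(\alpha)w(\beta)[b_n]^2$. A centered Gaussian quadratic form exceeds $t$ standard deviations with probability at most $Ce^{-t/C}$ [11, Chapter 6]. By the Borel–Cantelli lemma, all these terms are almost surely bounded by

$$K\log\big(n(2+|\alpha|)(2+|\beta|)\big)\sqrt{w(\alpha)w(\beta)}\,[b_n].$$

Summing against $|F_{\alpha\beta}|$ gives (17). □

A tilde will refer to a second carrier, possibly equal to the first. Let $W(\vartheta)$ be the span of the vectors $\nabla\vartheta(u)-\nabla\vartheta(0)$, for $u\in\Omega$. The range of $\nabla^2\vartheta$ is everywhere contained in $W(\vartheta)$. The following lemma is deterministic.

LEMMA C.2. *Let $\vartheta\in\mathbf C(\Omega)$ be real and let $m=e^{i\vartheta}$. Suppose that $Z_{b_n}(y;F)$ and $\tilde Z_{b_n}(my;F)$ are $O(\tau_n)$ for every test function $F$. Then*

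$$\Lambda_{b_n}(F\,m\otimes\bar m)-\tilde\Lambda_{b_n}(F)=O(\tau_n). \tag{18}$$

*Moreover, there exists $\rho>0$, depending only on $\vartheta$, such that for $a\in W(\vartheta)$ and $F$ supported in $B_\rho\times B_\rho$,*

$$\Lambda_{b_n}\big(a\cdot(x-x')\,F\big)=O(\tau_n). \tag{19}$$

PROOF. The left side of (18) equals $\tilde Z_{b_n}(my;F)-Z_{b_n}(y;F\,m\otimes\bar m)$, which proves (18). For $u\in\Omega$ and $x,x'$ near $0$, write

$$\vartheta_u(x,x')=\vartheta(u+x)-\vartheta(u+x')=g_u(x,x')\cdot(x-x'),$$

where $g_u(x,x')=\int_0^1\nabla\vartheta(u+x'+t(x-x'))\,dt$.

Let $F$ be supported near $(0,0)$. Apply (18) to $F$ and to its translate by $u$, and subtract. The terms in $\tilde\Lambda$ cancel, which leaves

$$\Lambda_{b_n}\big(F\,(e^{i\vartheta_u}-e^{i\vartheta_0})\big)=O(\tau_n).$$

Near $(0,0)$, the difference $e^{i\vartheta_u}-e^{i\vartheta_0}$ is the product of $\vartheta_u-\vartheta_0$ and a nonvanishing function in $\mathbf C$. Since $F$ is arbitrary,

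$$\Lambda_{b_n}\big(F\,(g_u-g_0)\cdot(x-x')\big)=O(\tau_n).$$

Choose points $u_j$ such that the vectors $\nabla\vartheta(u_j)-\nabla\vartheta(0)$ form a basis of $W(\vartheta)$. The functions $g_{u_j}-g_0$ take values in $W(\vartheta)$, and they form a basis of it at each point near $(0,0)$. By Cramer's rule, $a=\sum_jh_j\,(g_{u_j}-g_0)$ there, with $h_j\in\mathbf C$. Applying the last estimate to each $h_jF$ and summing proves (19). □

These two lemmas exploit the size of $\nabla S/E$, whereas Theorem 3.1 concerns $\nabla S/S$. The next lemma connects the two for rough carriers.

LEMMA C.3. *Let $S\ge0$ be integrable on $\mathbb R$ or $\mathbb R^2$, with a compactly supported Fourier transform. Set $\sigma(r)=r^{3/4}$ on $\mathbb R$ and $\sigma(r)=\log(1+r)$ on $\mathbb R^2$. Suppose that $S(\xi_n)\ge|\xi_n|^{-M}$ for some $M>0$ and some sequence with $|\xi_n|\to\infty$. For some $p>4M+4$, let*

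$$S^\sharp(\xi)=\sup_\lambda S(\lambda)\,e^{-p\sigma(|\xi-\lambda|)},$$

*and suppose that $\nabla S/S^\sharp\in\mathbf L^2$. Then, for large $n$, $S>0$ and $\nabla\log S\in\mathbf L^2$ on $H_n=\{\xi:\xi\cdot\xi_n\ge|\xi_n|^2\}$.*

PROOF. The function $S$ is smooth and tends to $0$ at infinity, so the supremum is attained. Put $u=\log S$, $u^\sharp=\log S^\sharp$ and $\varepsilon=|\nabla S|/S^\sharp$. Call a point *good* if $u>u^\sharp-1$ there, and *bad* otherwise. On the closure of the good set, $|\nabla u|\le e\varepsilon$.

We can write $\nabla S=\kappa\star\nabla S$, where $\hat\kappa$ is a Gevrey cutoff. Since $\sigma$ is subadditive, $\varepsilon\le\varepsilon\star(|\kappa|e^{p\sigma})$. This is a convolution of two $\mathbf L^2$ functions, so $\varepsilon$ tends to $0$ at infinity.

Let $K$ be an interval, a disc or a half-disc of radius at most $r$, contained in the closure of the good set. If $K$ avoids a sufficiently large fixed ball $B_{R_0}$, then

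$$\operatorname{osc}_Ku\le(1+\sigma(r))/4. \tag{20}$$

On $\mathbb R$, this follows from the Cauchy–Schwarz inequality. On $\mathbb R^2$, use $|u(\xi)-u_K|\le C\int_K|\nabla u(\zeta)|\,|\xi-\zeta|^{-1}d\zeta$, where $u_K$ is the mean of $u$ on $K$ [9, Lemma 7.16]. The right side is at most

$$C\sup_K\varepsilon+C\|\varepsilon\|_{\mathbf L^2(K)}\sqrt{\log(1+2r)},$$

and both norms of $\varepsilon$ are small when $R_0$ is large.

We claim that every bad point satisfies

$$u^\sharp(\xi)\le C-(p/4)\,\sigma(|\xi|). \tag{21}$$

Write $u^\sharp(\xi)=u(\lambda)-p\sigma(r)$, with $r=|\xi-\lambda|$. Subadditivity gives $u^\sharp(\lambda)=u(\lambda)$, so $\lambda$ is good. Let $\xi'$ be a bad point nearest to $\lambda$, and let $K$ be the closed ball centered at $\lambda$ with radius $|\xi'-\lambda|\le r$.

If $K$ meets $B_{R_0}$, then $|\xi|\le2r+R_0$, and (21) holds because $u$ is bounded above. Otherwise, (20) and $|\xi'-\xi|\le2r$ give

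$$u^\sharp(\xi')\ge u(\xi')+1\ge u^\sharp(\xi)+3/4+(p/4)\,\sigma(|\xi'-\xi|).$$

In this case, repeat the construction from $\xi'$. Since $u^\sharp$ is bounded above, the first case occurs after finitely many steps. Adding the inequalities and using subadditivity proves (21).

Suppose now that $n$ is large and $H_n$ contains a bad point. Let $\zeta$ be one nearest to $\xi_n$. Both $|\xi_n|$ and $|\zeta-\xi_n|$ are at most $|\zeta|$. Applying (20) to the part of $H_n$ within distance $|\zeta-\xi_n|$ of $\xi_n$ gives $u(\zeta)\ge-(M+1)\sigma(|\zeta|)$. This contradicts (21). Hence all points of $H_n$ are good, and $|\nabla u|\le e\varepsilon$ on $H_n$. □

PROOF OF THEOREM 4.1. Fix a setting and a weight, to be specified below. Take windows $\psi_j$ whose supports shrink to $0$, with spectrograms $S_j$. Define the subspaces

$$V_j=\{a:a\cdot\nabla S_j/E\in\mathbf L^2\},\qquad V^*=\bigcup_J\bigcap_{j\ge J}V_j.$$

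We first prove (15) when $\Pi$ projects on $(V^*)^\perp$.

Let $j=j(n)$ take each value infinitely often, and let $\Pi_j$ project on $V_j^\perp$. By Dini's theorem, we can choose $R_n$ so that, on $V_j^\perp$,

$$\mathcal I_n=\int_{|\xi|<R_n}(\Pi_j\nabla S_j)(\Pi_j\nabla S_j)^t\,E^{-2}\,d\xi\ \ge\ n^2I.$$

Set $b_n=\mathbf 1_{|\xi|<R_n}\,\mathcal I_n^{-1/2}\,\Pi_j\nabla S_j/E^2$, so that $\|b_nE\|_2^2\le d$. Let $\mathcal B$ be the set of $y$ satisfying (17) for some $K$. It is a countable union of closed sets, and it has probability 1.

Suppose that $y$ and $e^{i\vartheta}y$ belong to $\mathcal B$, and let $a\in W(\vartheta)$. Fix a large $j$. Along the indices with $j(n)=j$, (16) and (19) give $\int b_n\,a\cdot\nabla S_j=O(\log n)$. On the other hand,

$$\int b_n\,a\cdot\nabla S_j\,d\xi=\mathcal I_n^{1/2}\,\Pi_ja+O(1),$$

because the component of $a$ in $V_j$ has a bounded contribution, by the Cauchy–Schwarz inequality. Thus $\Pi_ja=0$. This proves that $W(\vartheta)\subset V^*$, and hence (15). It remains to control $V^*$.

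(i) If $V\ne\{0\}$, Theorem 2.1(iii) with $g(t)=t^2$ excludes recovery on small balls. Suppose that $V=\{0\}$, and use the Gevrey setting. If $\mu$ has a moderate density $f$, then $E\asymp f\asymp S_j$ for large $q$. Theorem 3.1 gives $V_j=\{0\}$.

Now let $d=1$ and let $Y$ be rough on both sides. The moments that diverge for $\mu$ also diverge for $S_j$. There is therefore an $M$, independent of $j$, such that $S_j(\xi)\ge|\xi|^{-M}$ along sequences tending to $+\infty$ and to $-\infty$. Take $p>4M+4$ and $q=p+1$, so that $E\le CS_j^\sharp$ by (8). If $V_j=\mathbb R$, Lemma C.3 shows that $(\log S_j)'$ is square integrable near both infinities. Theorem 3.1 would then give $V=\mathbb R$. Hence $V^*=\{0\}$ in both cases.

(ii) Let $\int|\xi|^{M_0}d\mu=\infty$. Use the smooth setting with $M=M_0+3$, $p>4M+4$ and $q=p+d+1$. We show that $\dim V_j\le1$ for every $j$, which implies $\dim V^*\le1$.

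Suppose that $V_j$ contains a plane $L$, and write $S=S_j$. There is a basis of linear forms none of which vanishes identically on $L$. One of them, $\ell$, satisfies $\int|\ell|^{M_0}S=\infty$. Choose a complement $Q\subset\ker\ell$ of $L$, and put, for $\xi\in L$,

$$S_L(\xi)=\int_QS(\xi+z)\,dz,\qquad E_L(\xi)=\int_QE(\xi+z)\,dz.$$

When $d=2$, these are just $S$ and $E$. The function $S_L$ is integrable and has a compactly supported Fourier transform. Its moment of order $M_0$ is infinite, so $S_L(\xi)\ge|\xi|^{-M}$ along an unbounded sequence.

By (8), $\sup_{z\in Q}E(\xi+z)\le CE_L(\xi)$. For $a\in L$, the Cauchy–Schwarz inequality then gives

$$|a\cdot\nabla S_L(\xi)|^2\le CE_L(\xi)^2\int_Q|a\cdot\nabla S/E|^2(\xi+z)\,dz.$$

Thus $\nabla S_L/E_L\in\mathbf L^2(L)$. Integrating the last bound of (8) over $Q$ gives

$$E_L\le C\,S_L\star(1+|\cdot|)^{-p-3}\le CS_L^\sharp.$$

By Lemma C.3, $\log S_L$ has finite energy on a half-plane. This contradicts Lemma A.5. □

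PROOF OF THEOREM 4.2. We use the smooth setting and radial windows $\psi_j$ whose supports shrink to $0$ inside $B_{1/2}$. For an isotropic carrier, $S$ and $E$ are radial. We denote their profiles by $s(r)$ and $E(r)$.

Let $\omega_r$ be the uniform probability on the sphere of radius $r\ge1$, and define the vector measure

$$\beta_{r,r'}=\int_r^{r'}\frac{\xi}{|\xi|}\,\omega_t\,dt.$$

Since $d\ge2$, we have $\sup_\xi\int w(\xi-\zeta)^{-1}d\omega_r(\zeta)\le C/r$. Consequently $s(r)\le C/r$ and $[\omega_r]\le Cr^{-1/2}E(r)$. For a bounded radial weight $g$, the bound following (10) gives

$$[g\,\beta_{r,r'}]^2\le C\int_r^{r'}g(t)^2E(t)^2\,\frac{dt}{t}. \tag{22}$$

Finally,

$$\int a\cdot\nabla S\,d\beta_{r,r'}=\frac{s(r')-s(r)}{d}\,a. \tag{23}$$

*Step 1: typical realizations.* We use two kinds of sequences. The first lists the measures $\omega_r$ and $\beta_{r,r'}$, for integers $1\le r<r'\le2r$, in order of increasing $r$. For this sequence, $\log n\le C\log(r+1)$.

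For the second kind, let $r_i=\lceil\exp(i^{1/4})\rceil$ for large $i$. Then

$$r_{i+1}/r_i-1\le C(\log r_i)^{-3}.$$

Given a window $\psi_j$ and an integer $M\ge1$, let $\epsilon_i=r_i^{-2M}$ and let $i'$ be the first index with $r_{i'}\ge r_i^{2M}$. Set

$$b_i=\sum_{i\le k<i'}\frac{\beta_{r_k,r_{k+1}}}{s(r_{k+1})+\epsilon_i}. \tag{24}$$

Call $y$ *typical for $\mu$* if it satisfies (17) for each of these countably many sequences and each integer $q>d$. This has probability 1. The set of typical pairs $(\mu,y)$ is Borel, for the weak topology on measures. Hence the set $\mathcal B$ of realizations that are typical for some rough isotropic $\mu$ is analytic.

To prove (15), suppose that $y$ is typical for $\mu$, that $my=e^{i\vartheta}y$ is typical for $\tilde\mu$, and that $W(\vartheta)$ contains some $a\neq0$. Fix $\psi=\psi_j$ with support in the ball $B_\rho$ of Lemma C.2. By roughness, there is an integer $M\ge1$ such that $s(r)\ge r^{1-M}$ for arbitrarily large $r$. Take $p=12M$ and $q=p+d+1$. Put $s_+=s+\tilde s$ and $E_+=E+\tilde E$.

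*Step 2: the two spectrograms are close and vary slowly.* Apply Lemma C.2 to the first sequence, and then again with the carriers exchanged. By (16), (22) and (23), for integers $r<r'\le2r$,

$$|s(r')-s(r)|+|\tilde s(r')-\tilde s(r)|\le C\log(r+1)\Big(\frac{r'-r}{r}\Big)^{1/2}\max_{[r,r']}E_+. \tag{25}$$

The functional $\Lambda_{\omega_r}$ is rotation invariant. For the measures $\omega_r$, (19) therefore holds for all vectors $a\in\mathbb R^d$. The function $m\otimes\bar m-1$ is a combination of the coordinates of $x-x'$ with smooth coefficients. We may thus remove the factor $m\otimes\bar m$ from (18) when $F=\psi\otimes\psi$. This gives, for integers $r$,

$$|s(r)-\tilde s(r)|\le Cr^{-1/2}\log(r+1)\,E_+(r). \tag{26}$$

*Step 3: each spectrogram controls the envelopes.* Since $\psi\ge0$ is supported in $B_{1/2}$, $|\hat\psi|$ is bounded below on $B_2$. Hence $\mu(\lambda+B_1)\le Cs(t)$ whenever $|t-|\lambda||\le1$, and similarly for $\tilde\mu$. Covering $\mathbb R^d$ by unit balls gives

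$$E_+(r)\le C\sup_{t\in\mathbb N,\,t\ge1}s_+(t)\,(1+|t-r|)^{-p}.$$

For a large integer $r$, let $m_k$ be the maximum of $s_+$ over the integers within distance $kr^{1/6}$ of $r$. Within this distance, $E_+\le C(m_{k+1}+r^{-2M})$. Summing (25) over unit steps yields

$$m_k\le s_+(r)+C_k\,r^{-1/6}\,(m_{k+1}+r^{-2M}).$$

Iterate for $k=1,\dots,p$. Since $s_+$ is bounded, we get $m_1\le C(s_+(r)+r^{-2M})$, and $E_+(r)$ satisfies the same bound. By (26), we can replace $s_+$ in this bound by either $s$ or $\tilde s$.

Let $E_k$ be the maximum of $E_+$ on $[r_k,r_{k+1}]$. By (8), it is comparable to the maximum over the integers of this interval. By (25), the oscillations of $s$ and $\tilde s$ on these integers are $O((\log r_k)^{-1/2}E_k)$. Hence, for large $k$ and every integer $t\in[r_k,r_{k+1}]$,

$$E_k\le C\big(\min(s(t),\tilde s(t))+r_k^{-2M}\big). \tag{27}$$

Since $s\le CE$, the choice of $M$ and (27) show that

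$$s(r_i)\ge r_i^{-M}\qquad\text{for infinitely many }i. \tag{28}$$

*Step 4: contradiction.* Let $b_i$ and $\tilde b_i$ be the measures (24) for the two carriers. By (22) and (27), their quantities (10) are $O(\sqrt{\log r_i})$. Typicality then shows that $Z_{b_i}(y;F)$ and $\tilde Z_{\tilde b_i}(my;F)$ are $O(\tau_i)$, where $\tau_i=i^{1/8}\log i$.

By (26) and (27), the coefficients of $\beta_{r_k,r_{k+1}}$ in $b_i$ and $\tilde b_i$ differ by $O(r_k^{-1/3}/E_k)$, uniformly in $i$. Typicality for the first sequence gives $\tilde Z_{\beta_{r_k,r_{k+1}}}(my;F)=O(E_k)$. Since $\sum_kr_k^{-1/3}<\infty$, it follows that $\tilde Z_{b_i}(my;F)=O(\tau_i)$ too.

We can now apply Lemma C.2 to $(b_i)$. With (16) and (23), it gives

$$\sum_{i\le k<i'}\frac{s(r_k)-s(r_{k+1})}{s(r_{k+1})+\epsilon_i}=O(i^{1/8}\log i).$$

By the inequality $x-1\ge\log x$, the left side is at least

$$\log\frac{s(r_i)+\epsilon_i}{s(r_{i'})+\epsilon_i}.$$

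The denominator is $O(r_i^{-2M})$, because $s(r)\le C/r$. Along the indices (28), this logarithm is therefore at least $M\log r_i-C\ge Mi^{1/4}-C$. This is a contradiction. Thus $W(\vartheta)=\{0\}$, and (15) holds with $\Pi=I$. □

PROOF OF THEOREM 4.3. Let $d_j=\mathbb E\{D_j\}$ and $v=\int\psi^2\nabla\theta+\xi_0$. Integrating (14) over $O_j$ gives, for a constant $C_0>0$,

$$d_j=C_02^{-jh}\big(1+O(2^{-2j})\big),\qquad\frac{\mathbb E\{N_j\}}{d_j}=\frac{d+h}{d}\,v+O(2^{-j}).$$

In the smooth setting with $q=2d+3$, (8) and (14) give $E(\xi)\le C(1+|\xi|)^{-d-h}$. Wick's formula and (9), with $\chi=\psi e^{-i\theta}$, give $\operatorname{Var}\int bP\le C\|bE\|_2^2$.

Write $D_j=d_j(1+\delta_j)$. Since $d\ge2$, we obtain

$$\mathbb E\{\delta_j^2\}\le C2^{-jd},\qquad\mathbb E\{|N_j/d_j|^2\}\le C,\qquad\operatorname{Var}\sum_{j=1}^J\frac{N_j}{d_j}\le C\sum_{j=1}^J2^{j(2-d)}\le CJ.$$

The series $\sum_j|\delta_j|(1+|N_j/d_j|)$ has finite mean. Therefore, almost surely, $\delta_j\to0$ and $\sum_j|N_j/D_j-N_j/d_j|<\infty$. It follows that

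$$\frac1J\sum_{j=1}^J\frac{N_j}{D_j}=\frac{d+h}{d}\,v+O_P(J^{-1/2}).$$

Finally, $\hat h_J=h+O_P(2^{-J})$, and substitution in (7) completes the proof. □
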